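# On Dynamic Mode Decomposition of Generic Polynomial Systems from Short Noisy Trajectories and the Loss of the Parametric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies estimation of the Liouville operator of a polynomial system of degree and dimension at least two. The data are $M$ trajectories with an unknown initial density, sampled at the same finitely many times under Gaussian measurement noise. It is shown that, for almost every system and every sufficiently short sampling window, no nonzero entire function vanishes on the noise-free snapshot sequences. As a consequence, for such windows, every estimator fails to converge at the rate $M^{-1/2}$ for almost every system and a generic initial density. For almost every system in an open set of bistable systems of odd degree, the local minimax loss exceeds every power of $\log M$. It is also shown that if one sampling time is drawn at random from an arbitrarily small interval, a corrected form of occupation kernel regression converges in operator norm at the rate $M^{-1/2}$.

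## 1. Introduction

Dynamic mode decomposition (DMD) turns sampled trajectories into a finite-rank model of an operator that encodes the dynamics. For polynomial systems, the Liouville operator is compact between suitable Bargmann–Fock spaces (Rosenfeld and Kamalapurkar, 2023). Abudia et al. (2024) use this fact to obtain a DMD method that converges in operator norm, given rich enough data, and coincides with unregularized occupation kernel regression (OKR). Their guarantee concerns exact trajectories. Their experiments leave open how far measurement noise and integration errors can be overcome. For linear systems, total least squares removes the bias caused by noise at a fixed sampling step (Dawson et al., 2016; Hemati et al., 2017), and it is natural to seek a nonlinear counterpart.

This paper shows that, generically, no such counterpart attains the parametric rate. The systems are polynomial, with degree and dimension at least two. The noise is Gaussian with known variance, the initial density is unknown, and the sampling times are fixed but arbitrary in number.

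For almost every system and every sufficiently short window, the snapshot sequences form a set of uniqueness for entire functions (Theorem 1). The window can be arbitrary for an open class of dissipative systems of odd degree. In both cases there is no nontrivial unbiased estimating equation, and the efficient Fisher information for the coefficients is the zero matrix. Every estimator of a coefficient, and hence of the Liouville operator, then misses the rate $M^{-1/2}$ for almost every system and a generic initial density (Theorem 2). This statement concerns individual systems and is not a worst-case bound. Theorem 3 quantifies the loss for almost every bistable system, and Theorem 4 shows that a random sampling time removes it.

Several corrections for measurement noise in nonlinear identification are available. Messenger and Bortz (2022) analyze weak-form regression in the limit of continuum data. Wentz and Doostan (2022) use unbiased polynomial libraries, and Kuang and Lin (2025) use bias compensation and instrumental variables. These methods are designed for densely sampled trajectories. Schötz (2024) obtains minimax rates for many short trajectories whose initial states are known. With unknown initial states, the problem is one of errors in variables. For scalar regression of that kind, Butucea and Taupin (2008) give upper bounds and sufficient conditions for the parametric rate, and ask whether that rate is always attainable. Theorem 2 answers the vector-valued version of their question negatively, with the flow of a generic polynomial system as the regression function.

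The approach combines ideas from two subjects. The link between unbiased estimation under Gaussian noise and entire functions appears in Stefanski (1989). The role of zero information is explained in van der Vaart (1991) and, for inverse problems, in Nickl and Paternain (2021). The passage to almost every parameter is in the spirit of Le Cam (1953). On the dynamical side, Kovalevskaya exponents and branching in complex time are classical obstructions to first integrals (Ziglin, 1982; Yoshida, 1983). Evaluating an invariant polynomial at balances is also a standard device (Moulin Ollagnier et al., 1995). The new step is to use branching to exclude every entire relation among finitely many snapshots. The next section explains why such relations matter.

## 2. Liouville Operators and Noisy Trajectory Data

For $\mu>0$, let $F^2_\mu(\mathbb R^n)$ be the reproducing kernel Hilbert space of the kernel $\exp(x^\top y/\mu)$. It consists of the entire functions $h=\sum h_\alpha x^\alpha$ with $\|h\|_\mu^2=\sum h_\alpha^2\mu^{|\alpha|}\alpha!<\infty$.

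Fix $n\ge2$ and $d\ge2$, and let $\mathcal V$ be the space of real polynomial vector fields on $\mathbb R^n$ of degree at most $d$. If $f\in\mathcal V$ and $\mu_2<\mu_1$, the Liouville operator $A_fh=\nabla h\cdot f$ is compact from $F^2_{\mu_1}$ to $F^2_{\mu_2}$ (Rosenfeld and Kamalapurkar, 2023). It maps the coordinate functions to the components of $f$. Each coefficient of $f$ is therefore a bounded linear functional of $A_f$, and a lower bound for one coefficient is a lower bound in operator norm.

Let $\phi_t$ be the flow of $\dot x=f(x)$, and fix sampling times $0=t_0<t_1<\dots<t_m=T$. Let $\Omega_T\subset\mathbb C^n$ be the open set of complex initial states whose solutions exist on the real interval $[0,T]$. The snapshot map
$$\Phi_f(x)=(\phi_{t_0}(x),\dots,\phi_{t_m}(x))\in\mathbb C^N,\qquad N=n(m+1),$$
is holomorphic on $\Omega_T$.

Fix a closed ball $X\subset\mathbb R^n$. Only fields with $X\subset\Omega_T$ are considered. Let $\mathcal P$ be the set of continuous, strictly positive probability densities on $X$. With the supremum metric, $\mathcal P$ is a separable Baire space. The data are
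$$Y_i=\Phi_f(x_i)+\varepsilon_i,\qquad i=1,\dots,M,\tag{1}$$
where the unobserved $x_i$ have an unknown density $\nu\in\mathcal P$, the $\varepsilon_i$ are $\mathcal N(0,\sigma^2I_N)$ with known $\sigma>0$, and all these variables are independent.

If $\omega$ denotes the density of the noise, then $Y_i$ has density
$$p_{f,\nu}(y)=\int_X\omega(y-\Phi_f(x))\,\nu(x)\,dx .$$
For $x\in X$, and locally uniformly in $f$,
$$e^{-C(1+|y|)}\omega(y)\le\omega(y-\Phi_f(x))\le e^{C(1+|y|)}\omega(y).\tag{2}$$
The upper bound also holds for the first two derivatives with respect to $f$. Throughout, $C$ denotes a constant that may change between occurrences.

For $\psi\in L^2(p_{f,\nu})$, consider the Segal–Bargmann transform
$$\mathcal B\psi(z)=\int\psi(y)\,\omega(y-z)\,dy=e^{-z^\top z/(2\sigma^2)}\int\psi(y)e^{y^\top z/\sigma^2}\omega(y)\,dy .$$
By (2) and the Cauchy–Schwarz inequality, $\mathcal B$ maps the unit ball of $L^2(p_{f,\nu})$ to a locally uniformly bounded family of entire functions on $\mathbb C^N$. It is injective, by uniqueness of Laplace transforms. Moreover,
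$$\mathbb E[\psi(Y_i)\mid x_i=x]=\mathcal B\psi(\Phi_f(x)).\tag{3}$$
An estimating function that is unbiased for every initial state thus produces an entire function that vanishes on $\Phi_f(X)$. The following two sections rule out such functions.

## 3. Polynomial Systems Near Infinity

### 3.1 Results from Complex Analysis

A vector $\lambda\in\mathbb C^l$ is called *Diophantine* if there are $a,b>0$ such that $|k\cdot\lambda|\ge a|k|^{-b}$ for all $k\in\mathbb Z^l\setminus\{0\}$. A hypersurface means a closed analytic subset of pure codimension one. Besides Chow's theorem and Remmert's proper mapping theorem, the following classical results are used.

**(F1)** A germ of a holomorphic vector field at an equilibrium with Diophantine eigenvalue vector $\lambda$ is holomorphically conjugate to $\sum\lambda_iz_i\partial_{z_i}$ (Siegel's theorem; see Arnold, 1988).

**(F2)** On a Stein manifold whose second integer cohomology vanishes, every hypersurface has a global reduced defining function (see Hörmander, 1990, Chapter V).

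**(F3)** Let $Z$ be a connected smooth hypersurface in a complex manifold, and let $\Sigma$ be a hypersurface in the complement of $Z$. If the closure of $\Sigma$ omits a point of $Z$, then that closure is a hypersurface (Thullen, 1935; Remmert and Stein, 1953).

**(F4)** Suppose that $n$ polynomials of degree $d$ have exactly $d^n$ common zeros in $\mathbb C^n$, all simple, and let $J$ be their Jacobian determinant. If $R$ is a polynomial of degree less than $n(d-1)$, then the sum of $R/J$ over these zeros vanishes (the Euler–Jacobi formula; see Griffiths and Harris, 1978, Chapter 5).

### 3.2 Balances and Admissible Windows

Write $q=d-1$ and $f=f_0+\dots+f_d$, where $f_k$ is homogeneous of degree $k$. A *balance* is a nonzero solution $c\in\mathbb C^n$ of
$$c+qf_d(c)=0.\tag{4}$$
The matrix $K_c=I+qDf_d(c)$ satisfies $K_cc=-qc$. Its remaining eigenvalues $\rho=(\rho_1,\dots,\rho_{n-1})$ are the *Kovalevskaya exponents* of $c$.

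The field $f$ is called *regular* if $f_d$ has no zero in $\mathbb C^n\setminus\{0\}$ and every $K_c$ has distinct eigenvalues, none of which is a nonnegative integer. A regular field is called *Diophantine* if $(1,\rho)$ is Diophantine at every balance. Both conditions involve only $f_d$.

**Proposition 1.** *The regular fields form an open subset of $\mathcal V$, and almost every $f\in\mathcal V$ is Diophantine.*

*Proof.* For regular $f$, Bézout's theorem gives exactly $d^n$ solutions of (4), counting the origin, all simple. They move holomorphically with the coefficients, which proves openness.

Fix a balance and choose complex linear coordinates with $c=e_1$. Adding $x_1^qLx$ to $f_d$, where $Le_1=0$, preserves the balance and adds $qL$ to $K_c$. The map induced by $K_c$ on $\mathbb C^n/\mathbb Cc$ can thus be varied freely.

The complex pairs $(f_d,c)$ form an affine bundle over $\mathbb C^n\setminus\{0\}$. This bundle is irreducible and has the same dimension as the space of the $f_d$. Requiring a repeated eigenvalue, or a given nonnegative integer eigenvalue, defines a proper subvariety. Its projection therefore lies in a proper algebraic set. The $f_d$ with a nontrivial zero also form a proper algebraic set, given by the resultant. Hence almost every real field is regular.

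Near a regular field, the same variation shows that $\rho$ is a holomorphic submersion of the coefficients. For real unit vectors $\kappa$, the differential of $\kappa\cdot\rho$, restricted to real coefficients, is therefore bounded away from zero. On a small real ball, for $k\in\mathbb Z^{n-1}\setminus\{0\}$, $j\in\mathbb Z$, and $\epsilon\le1$, the set $\{|j+k\cdot\rho|<\epsilon\}$ consequently has measure at most $C\epsilon/|k|$. It is empty unless $|j|\le C|k|$. Exact resonances thus form a null set, and the Borel–Cantelli lemma with $\epsilon=|k|^{-n}$ completes the proof. ∎

Each balance of a regular field gives a solution that arrives from infinity. Substituting $x=U(s)/s$ and $t=s^q$ in $\dot x=f(x)$ gives
$$sU'=U+q\sum_{k=0}^ds^{d-k}f_k(U).$$
With $U=c+W$, this reads $(s\partial_s-K_c)W=O(|s|+|W|^2)$. The matrices $(jI-K_c)^{-1}$, $j\ge1$, are uniformly bounded. The contraction principle, in the norm $\sum_{j\ge1}|W_j|r^j$, gives a unique holomorphic solution with $U(0)=c$ on a small disc $|s|<r$. The radius and the bounds are uniform on compact sets of regular fields, and $U$ depends continuously on $f$. Let
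$$\gamma_c(t)=t^{-1/q}U(t^{1/q}),\tag{5}$$
continued to its maximal real interval $(0,T_*)$. If $c$ is real, so is $\gamma_c$.

The window $T$ is called *admissible* for a regular field if the component of $\Omega_T$ that contains $X$ meets one of the curves $\gamma_c$.

**Proposition 2.** *(a) For every compact set of regular fields, there is $T_0>0$ such that every $T\le T_0$ is admissible for every field in the set.*

*(b) Let $f$ be regular. Suppose that a connected open cone in $\mathbb R^n$ contains $X$ and a real balance, and that solutions starting in the cone exist for all $t\ge0$. Then every $T$ is admissible.*

*Proof.* In (a), the set $X$ and the points $\gamma_c(r^q/2)$ lie in one complex ball that does not depend on the field. This ball lies in $\Omega_T$ for small $T$. In (b), the cone lies in $\Omega_T$ and contains $\gamma_c(t)$ for small $t$. ∎

Call $f$ *dissipative* if $x\cdot f_d(x)<0$ for real $x\ne0$, which requires $d$ to be odd. Part (b), with the cone $\mathbb R^n$, applies to every regular dissipative field with a real balance. A real balance always exists if $n$ is odd, because the tangential part of $f_d$ vanishes somewhere on the unit sphere.

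### 3.3 A Normal Form

Fix a balance of a Diophantine field and let
$$E=s\partial_s+\sum_{i=1}^{n-1}\rho_i\xi_i\partial_{\xi_i}.$$
The monomial $s^j\xi^\alpha$ is an eigenfunction of $E$ with eigenvalue $j+\alpha\cdot\rho$. These eigenvalues are distinct for distinct $(j,\alpha)\in\mathbb Z\times\mathbb N^{n-1}$.

Suppose that $k=\sum k_{j\alpha}s^j\xi^\alpha$ is holomorphic on a polydisc, possibly with $\{s=0\}$ removed. The Diophantine condition shows that
$$h=\sum_{(j,\alpha)\ne0}\frac{k_{j\alpha}}{j+\alpha\cdot\rho}\,s^j\xi^\alpha\tag{6}$$
converges on the same domain, and $Eh=k-k_{00}$. The coefficients may depend holomorphically on a parameter.

Let $H_\infty$ be the hyperplane at infinity of $\mathbb P^n\supset\mathbb C^n$, and let $[c]\in H_\infty$ be the direction of $c$.

**Proposition 3.** *Let $f$ be Diophantine and let $c$ be a balance. There are holomorphic coordinates $(s,\xi)$ centered at $[c]$ in which*
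$$H_\infty=\{s=0\},\qquad qs^qf=E,\qquad \gamma_c(t)=(t^{1/q},0)\ \text{ for small }t>0 .$$

*Proof.* Take $c=e_1$, and put $w=1/x_1$ and $u=(x_2,\dots,x_n)/x_1$. Write the polynomial map $w^df((1,u)/w)$ as $(F_1,F')$, where $F_1$ is its first component. Then
$$v:=qw^qf=-qwF_1\,\partial_w+q(F'-uF_1)\cdot\partial_u .$$
This field is holomorphic, vanishes at the origin, and has eigenvalues $(1,\rho)$. By (F1), it takes the form $E$ in some coordinates $(\tilde s,\tilde\xi)$.

Since $-qF_1(0)=1$, formula (6) gives $\chi$ with $v\chi=-qF_1-1$ and $\chi(0)=0$. The function $we^{-\chi}$ is an eigenfunction with eigenvalue $1$, so it equals $\tilde s$ after rescaling that coordinate.

Applying (6) to $qw^q=q\tilde s^qe^{q\chi}$ gives a function $\tau=\tilde s^q\theta$ with $\theta(0)=1$ and $v\tau=qw^q$. Thus $\dot\tau=1$ along solutions of $f$. Set
$$s=\tilde s\,\theta^{1/q},\qquad\xi_i=\tilde\xi_i\,\theta^{\rho_i/q}.$$
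Along solutions, $s^q=\tau$ has derivative one and $\xi_is^{-\rho_i}=\tilde\xi_i\tilde s^{-\rho_i}$ is constant. This is the identity $qs^qf=E$. The solution $(t^{1/q},0)$ has the form (5) with $U(0)=c$, so it is $\gamma_c$. ∎

## 4. Snapshot Sequences as Sets of Uniqueness

In the coordinates of Proposition 3, the flow maps the level sets of $s^q$ to one another. This section first shows that such a moving family of hypersurfaces cannot exist globally. It then shows that an entire relation among snapshots would produce one.

### 4.1 Hypersurfaces Transported by the Flow

**Proposition 4.** *Let $f$ be Diophantine and let $D\subset\mathbb C$ be a disc with coordinate $z$. If an irreducible hypersurface $\Sigma\subset D\times\mathbb C^n$ is tangent to $\partial_z+f$, then it is tangent to $\partial_z$.*

*Proof.* Suppose that it is not. By irreducibility, no open piece of $\Sigma$ is tangent to $\partial_z$.

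*Step 1: the form of $\Sigma$ near a balance.* Fix a disc $D'$ with closure in $D$. For a balance $c$, use Proposition 3 and put $z'=z-s^q$. For small $r$, consider
$$\mathcal O=\{z'\in D',\ 0<|s|<r,\ |\xi_i|<r\}\subset D\times\mathbb C^n .$$
In the coordinates $(z',s,\xi)$, the field $qs^q(\partial_z+f)$ equals $E$. The domain $\mathcal O$ is Stein and homotopy equivalent to a circle. By (F2), $\Sigma\cap\mathcal O$ has a reduced defining function $g$, and tangency gives $Eg=kg$ with $k$ holomorphic on $\mathcal O$.

With $h$ as in (6),
$$E(ge^{-h})=k_{00}(z')\,ge^{-h}.$$
A nonzero Laurent coefficient of $ge^{-h}$ with index $(j,\alpha)$ forces $k_{00}\equiv j+\alpha\cdot\rho$. There is therefore only one such coefficient, and $ge^{-h}=b_c(z')s^j\xi^\alpha$ with $b_c\not\equiv0$. Each set $\{\xi_i=0\}$ is tangent to $\partial_z$, so $\alpha=0$. Hence
$$\Sigma\cap\mathcal O=\{b_c(z-s^q)=0\}.$$
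Choose $z_1\in D'$ at which none of the finitely many functions $b_c$ vanishes. The closure $\overline\Sigma$ in $D\times\mathbb P^n$ then omits $(z_1,[c])$ for every balance $c$.

*Step 2: an invariant algebraic cone.* By (F3) with $Z=D\times H_\infty$, the set $\overline\Sigma$ is a hypersurface. Its projection to $D$ is proper, so the image is analytic. Tangency to $\partial_z+f$ implies that the image has interior, so the image is $D$.

The fiber of $\overline\Sigma$ over $z_1$ is thus nonempty, is locally given by one equation, and omits every $[c]$. By Chow's theorem, it is an algebraic hypersurface of $\mathbb P^n$ that does not contain $H_\infty$. Since $n\ge2$, it meets $H_\infty$ in a set $\{P=0\}$, where $P$ is a reduced homogeneous polynomial of degree $e\ge1$ and $P(c)\ne0$ for every balance.

In any affine chart at infinity with $H_\infty=\{w=0\}$, the field $w^q(\partial_z+f)$ is holomorphic. Its flow preserves both $\overline\Sigma$ and $D\times H_\infty$. On the latter set, it has no $z$-component and is the field induced by $f_d$. The cone $\{P=0\}$ is therefore invariant under $f_d$, that is,
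$$\nabla P\cdot f_d=QP,$$
where $Q$ is zero or homogeneous of degree $q$.

*Step 3: the contradiction.* At a balance, (4) and Euler's identity give $-eP(c)/q=Q(c)P(c)$. The polynomial $R=e+qQ$ thus vanishes at all $d^n-1$ balances, whereas $R(0)=e\ne0$. Since $\deg R\le q<nq$, this contradicts (F4) for the system (4). ∎

### 4.2 The Uniqueness Theorem

**Theorem 1.** *Let $n,d\ge2$, let $f$ be Diophantine, and let $T$ be admissible. For any sampling times $0=t_0<\dots<t_m=T$, an entire function on $\mathbb C^{n(m+1)}$ that vanishes on $\Phi_f(X)$ is identically zero. In particular, this holds for almost every $f\in\mathcal V$ and all sufficiently small $T$.*

*Proof.* Let $G$ be such a function. Then $G\circ\Phi_f$ vanishes on the component of $\Omega_T$ that contains $X$, and hence near a point of some $\gamma_c$. It suffices to prove the following claim for all sampling times with $t_m<T_*$:

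*If $G\circ\Phi_f$ vanishes near a point of the arc $\gamma_c((0,T_*-t_m))$, then $G=0$.*

The proof is by induction on $m$, the case $m=0$ being the identity theorem. Let $m\ge1$ and write $\Phi_f(x)=(x,\Phi'(x))$. The arc is a connected subset of $\Omega_{t_m}$, so $G\circ\Phi_f$ vanishes near all of it.

Let $x=\Psi(s,\xi)$ be the chart of Proposition 3. Choose $z_0=s_0^q>0$ so small that $\gamma_c(z_0)=\Psi(s_0,0)$ lies on the arc and $\gamma_c$ is holomorphic on the discs $|t-t_j|<2z_0$, $1\le j\le m$.

Fix $l\in\mathbb N$, and take $x=\Psi(s,\xi)$ sufficiently close to $\gamma_c(z_0)$, depending on $l$. Move all the snapshots simultaneously along the flow, following the closed path of complex times
$$t(\vartheta)=s^q(e^{i\vartheta}-1),\qquad0\le\vartheta\le2\pi ql .$$
The value of $G$ is zero for small $t$, and it remains zero by analytic continuation.

The snapshots with $j\ge1$ return to their starting points, since their solutions are holomorphic on a disc that contains the path. The snapshot with $j=0$ winds around a singular time. By Proposition 3, it arrives at $\Psi(s,e^{2\pi il\rho}\xi)$, where the multiplication is componentwise. Therefore the function
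$$g(s,\zeta,\xi)=G\big(\Psi(s,\zeta),\Phi'(\Psi(s,\xi))\big)=\sum_{\alpha,\beta}g_{\alpha\beta}(s)\zeta^\alpha\xi^\beta$$
satisfies $g(s,e^{2\pi il\rho}\xi,\xi)=0$ as a germ at $(s_0,0)$.

Comparing coefficients gives, for every multi-index $\eta$ and every $l$,
$$\sum_{\alpha+\beta=\eta}g_{\alpha\beta}(s)\,\big(e^{2\pi i\alpha\cdot\rho}\big)^l=0 .$$
Each sum is finite, and the numbers $e^{2\pi i\alpha\cdot\rho}$ are distinct. The Vandermonde determinant shows that $g\equiv0$.

Now fix a small $\xi$ and a small disc $D$ around $z_0$, and define
$$G_\xi(z,y)=G\big(y,\Phi'(\Psi(z^{1/q},\xi))\big),\qquad(z,y)\in D\times\mathbb C^n .$$
Since $g\equiv0$, this function vanishes on the local hypersurface formed by the points $(s^q,\Psi(s,\zeta))$. That hypersurface is tangent to $\partial_z+f$ and transverse to $\partial_z$. If $G_\xi\not\equiv0$, the irreducible component of $\{G_\xi=0\}$ that contains it is tangent to $\partial_z+f$ and contradicts Proposition 4. Hence $G_\xi\equiv0$.

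Thus, for every $y\in\mathbb C^n$, the identity $G(y,\Phi'(x))=0$ holds for $x$ near $\gamma_c(z_0)$. The points $\phi_{t_1}(x)$ fill a neighborhood of $\gamma_c(z_0+t_1)$. The induction hypothesis for the times $t_j-t_1$, $1\le j\le m$, gives $G(y,\cdot)=0$. ∎

In particular, the exponential kernels centered on the $n$-dimensional set $\Phi_f(X)$ span a dense subspace of $F^2_\mu(\mathbb R^N)$. Density in the state space yields convergence of noise-free DMD. The next section shows that density in the space of snapshot sequences obstructs estimation from noisy data.

## 5. Loss of the Parametric Rate

Fix $(f,\nu)$, write $p=p_{f,\nu}$, and let $\|\cdot\|_p$ be the norm of $L^2(p)$. For $g\in\mathcal V$ and $w\in C(X)$, define the scores
$$\dot\ell_g=\frac1p\,\frac{d}{d\epsilon}p_{f+\epsilon g,\nu}\Big|_{\epsilon=0},\qquad Sw=\frac{p_{f,w}}p .$$
Under $p$, the score $\dot\ell_g$ has mean zero and $Sw$ has mean $\int w$. Since $S\nu=1$, replacing $w$ by $w-\nu\int w$ does not increase $\|\dot\ell_g-Sw\|_p$.

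Let $\int w=0$, let $g$ be bounded, and let $\Delta>0$ be such that $\Delta(1+\|w\|_\infty)$ is small. Taylor's formula and (2) give
$$\chi:=\Big\|\frac{p_{f+\Delta g,\,\nu-\Delta w}}p-1\Big\|_p\le\Delta\|\dot\ell_g-Sw\|_p+C\Delta^2(1+\|w\|_\infty).\tag{7}$$
The total variation distance between the two corresponding laws of $(Y_1,\dots,Y_M)$ satisfies
$$\mathrm{TV}\le\tfrac12\big((1+\chi^2)^M-1\big)^{1/2}\le\tfrac12\big(e^{M\chi^2}-1\big)^{1/2}.\tag{8}$$

### 5.1 Almost Every System

**Proposition 5.** *Let $f$ be Diophantine, let $T$ be admissible, and let $\nu\in\mathcal P$.*

*(a) If $\psi\in L^2(p)$ and $\mathbb E[\psi(Y_i)\mid x_i=x]=0$ for all $x\in X$, then $\psi=0$.*

*(b) For every $g\in\mathcal V$,*
$$\inf\Big\{\|\dot\ell_g-Sw\|_p:\ w\in C(X),\ \textstyle\int w=0\Big\}=0 .$$
*That is, the efficient Fisher information for $f$ is zero.*

*Proof.* Part (a) follows from (3), Theorem 1, and the injectivity of $\mathcal B$. For (b), Fubini's theorem gives
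$$\langle\psi,Sw\rangle_p=\int_X\mathcal B\psi(\Phi_f(x))\,w(x)\,dx.\tag{9}$$
By (a), only $\psi=0$ is orthogonal to every $Sw$. The range of $S$ is therefore dense, and $w$ can be centered as above. ∎

The next theorem turns this into a statement about an arbitrary estimator at a fixed system and a fixed initial density.

**Theorem 2.** *Fix the sampling times. Let $\mathcal U$ be an open subset of an affine subspace of $\mathcal V$, with $X\subset\Omega_T$ throughout $\mathcal U$. Suppose that almost every $f\in\mathcal U$ is Diophantine and has $T$ admissible. Let $\theta:\mathcal U\to\mathbb R$ be $C^1$, with nonzero differential almost everywhere, and let $\hat\theta_M$ be any estimators based on (1).*

*Then, for almost every $f\in\mathcal U$, the set of densities $\nu$ for which*
$$\hat\theta_M-\theta(f)=O_P(M^{-1/2})$$
*is meager in $\mathcal P$. If $\mathcal U$ has positive dimension, the same holds for the statement $\|\hat A_M-A_f\|=O_P(M^{-1/2})$, for any estimators $\hat A_M$ of the Liouville operator.*

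By Propositions 1 and 2, the hypotheses hold for every relatively compact open subset of the regular fields once $T\le T_0(\mathcal U,X)$. They hold for every $T$ on the open set of regular dissipative fields with a real balance.

*Proof.* For integers $K\ge1$, let $F_K$ be the set of $(f,\nu)\in\mathcal U\times\mathcal P$ such that
$$\mathbb P_{f,\nu}\big(\sqrt M\,|\hat\theta_M-\theta(f)|\le K\big)\ge\tfrac34\quad\text{for every }M.$$
This set is closed, because $\theta$ is continuous and the law of the data is continuous in total variation. Every pair at which the error is $O_P(M^{-1/2})$ belongs to some $F_K$.

If the set of densities in the theorem is not meager for $f$, then $f$ belongs to one of the closed sets
$$\mathcal E_{K,B}=\{f:\{f\}\times B\subset F_K\},$$
where $B$ runs through a countable base of nonempty open subsets of $\mathcal P$. It suffices to show that each $\mathcal E_{K,B}$ is null.

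Otherwise, it contains a Lebesgue density point $f$ at which Proposition 5 applies and $d\theta\ne0$. Choose a direction $g$ tangent to $\mathcal U$ with $d\theta(g)=3K$. Since $f$ is a density point, there are $g^M\to g$ such that $f^M=f+g^M/\sqrt M$ lies in $\mathcal E_{K,B}$.

Take $\nu\in B$ and a centered $w$ with $\|\dot\ell_g-Sw\|_p<1/2$. For large $M$, the density $\nu^M=\nu-w/\sqrt M$ lies in $B$. By (7) and (8), the laws of the data under $(f,\nu)$ and $(f^M,\nu^M)$ are eventually within total variation $1/3$.

On the other hand, the events
$$\{\sqrt M|\hat\theta_M-\theta(f)|\le K\}\quad\text{and}\quad\{\sqrt M|\hat\theta_M-\theta(f^M)|\le K\}$$
are eventually disjoint. They have probability at least $3/4$ under the respective laws, so the distance is at least $1/2$, a contradiction. The operator statement follows by taking $\theta$ to be a coefficient that varies on $\mathcal U$. ∎

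Theorem 2 covers OKR with any quadrature rule and any data-dependent regularization. For methods with a fixed dictionary, it implies inconsistency.

**Corollary 1.** *In the setting of Theorem 2, let $\hat\theta_M=H\big(M^{-1}\sum_i\Xi(Y_i)\big)$. Assume that, under each law in the model, the Hilbert-space-valued feature $\Xi(Y_i)$ has a finite second moment and $H$ is Lipschitz near its mean. Then, for almost every $f\in\mathcal U$, the estimator is inconsistent outside a meager set of initial densities.*

*Proof.* One has $\hat\theta_M=H(\mathbb E\,\Xi)+O_P(M^{-1/2})$. Wherever the estimator is consistent, it therefore converges at the rate that Theorem 2 excludes. ∎

Thus no smooth correction of finitely many empirical Gram matrices removes the bias on an open subset of $\mathcal U\times\mathcal P$. This applies to total least squares, forward–backward, and instrumental variable corrections alike.

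### 5.2 The Size of the Loss for Bistable Systems

Let $d\ge3$ be odd, so that $-c$ is a balance whenever $c$ is. Call a regular dissipative field *bistable* if, for some real balance $c$, the solutions $\gamma_c$ and $\gamma_{-c}$ converge to distinct linearly stable equilibria $x_+$ and $x_-$.

Bistability is an open condition. For $\dot x_i=x_i-x_i^d$ and $c=q^{-1/q}(1,\dots,1)$, one has $K_c=-qI$, so the construction (5) applies uniformly near this field, and $\gamma_{\pm c}\to\pm(1,\dots,1)$. All nearby regular fields are therefore bistable.

**Proposition 6.** *For almost every bistable $f$, the following holds for any sampling times. Let $\mathcal G$ be a locally uniformly bounded family of entire functions on $\mathbb C^N$, let $B\subset\mathbb R^n$ be a ball, and let $\mathcal K\subset\mathbb C^N$ be compact. There are $a,L_0>0$ such that, for $G\in\mathcal G$ and $L\ge L_0$,*
$$\sup_B|G\circ\Phi_f|\le e^{-L}\quad\Longrightarrow\quad\sup_{\mathcal K}|G|\le e^{-L^a}.$$

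*Proof.* Since $d\ge3$, the Jacobians at $x_-$ and $x_+$ can be varied independently while both equilibria are kept fixed. The last argument in the proof of Proposition 1 shows that their joint eigenvalue vector $\lambda\in\mathbb C^{2n}$ is Diophantine for almost every $f$. Fix such an $f$.

Call a quantity *small* if it is at most $e^{-L^a}$ for some $a>0$ and all large $L$, uniformly in $G$. By the two-constants theorem, smallness of locally uniformly bounded holomorphic functions on a connected domain spreads from an open set, or from a real ball, to every compact set.

*Step 1: one curve controls a neighborhood of the equilibria.* Let $F=\sum F_\alpha v^\alpha$ be holomorphic and bounded by one on the unit polydisc of $\mathbb C^{2n}$. Fix $u$ with $0<|u_i|\le1/2$, and put
$$\eta(t)=F(u_1e^{\lambda_1t},\dots,u_{2n}e^{\lambda_{2n}t})=\sum_\alpha F_\alpha u^\alpha e^{\alpha\cdot\lambda t}.$$
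The claim is that $F$ is small on the polydisc of radius $1/2$ if $|\eta|\le e^{-L}$ on $[1,2]$.

The function $\eta$ is bounded by one on a sector around the positive axis. The two-constants theorem, along a chain of $O(\log R)$ discs, gives $b>0$ such that $|\eta(t)|\le\exp(-LR^{-b})$ for $|t-R|\le1$ and large $R$.

Choose $0<\kappa\le-\operatorname{Re}\lambda_i\le\kappa'$ for all $i$. For a large integer $K$, put $K'=(\kappa'+2)K/\kappa$ and $R=K^{2n+1}$. Given $|\alpha|\le K$, apply the operator
$$\prod_{|\beta|\le K',\ \beta\ne\alpha}(\partial_t-\beta\cdot\lambda)$$
to $\eta$ at $t=R$. It has $J=O(K^{2n})$ factors, and $J\log K=o(R)$. Three estimates follow.

- By Cauchy's estimate, the result has modulus at most $e^{CJ\log K}\exp(-LR^{-b})$.
- By the Diophantine condition, the term with index $\alpha$ has modulus at least $|F_\alpha|e^{-CJ\log K-\kappa'KR}$.
- The other surviving terms have $|\beta|>K'$, and their sum has modulus at most
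$$e^{-\kappa K'R}\sum_\beta2^{-|\beta|}(C|\beta|)^J\le e^{CJ\log K-(\kappa'+2)KR}.$$

Hence $|F_\alpha|\le e^{-K}$ if $L\ge(\kappa'+2)KR^{1+b}$. This permits $K$ to be a positive power of $L$. The remaining coefficients have modulus at most one, so the claim follows.

*Step 2: induction on $m$.* The case $m=0$ is the two-constants theorem. Let $m\ge1$, and take $\Phi'$ and a small $z_0$ as in the proof of Theorem 1. Since $\mathbb R^n\subset\Omega_T$, the function $G\circ\Phi_f$ is small near $\gamma_c(z_0)$.

For $x$ near this point, move all the snapshots along the times $z_0(e^{i\vartheta}-1)$, $0\le\vartheta\le\pi q$. The path is closed because $q$ is even, so $\Phi'(x)$ returns to itself. By (5), the first snapshot arrives at a point $x^-$ near $\gamma_{-c}(z_0)$, and $x\mapsto x^-$ is a local biholomorphism.

Let $h_\pm$ be linearizing charts at $x_\pm$, given by (F1) and scaled so that
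$$F(v_-,v_+)=G\big(h_-(v_-),\Phi'(h_+(v_+))\big)$$
is defined and uniformly bounded on the unit polydisc. Continue the flow for a large fixed real time, so that $x^-$ and $x$ reach $h_-(u_-)$ and $h_+(u_+)$. Fix $x$ so that all coordinates of $u=(u_-,u_+)$ are nonzero and have modulus at most $1/2$.

Smallness spreads along this continuation in time to the function $\eta$ on $[1,2]$. By Step 1, $G(y,\Phi'(x))$ is small for $y$ near $x_-$ and $x$ near $x_+$. The induction hypothesis, applied to the family of the functions $G(y,\cdot)$, makes $G$ small on an open set, and hence on $\mathcal K$. ∎

**Theorem 3.** *Let $n\ge2$ and let $d\ge3$ be odd. For almost every bistable $f$, any sampling times, any $\nu\in\mathcal P$, and any $g\in\mathcal V$, there are $a>0$ and densities $\nu^M\to\nu$ with the following property. For*
$$\Delta_M=M^{-1/2}\exp\big((\log M)^a\big),$$
*the total variation distance between the laws of the data under $(f,\nu)$ and $(f+\Delta_Mg,\nu^M)$ tends to zero. Under one of these laws, any estimator of the Liouville operator therefore has error at least $\Delta_M\|A_g\|/2$ with probability at least $1/2-o(1)$.*

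*Proof.* Let $W=M^{1/8}$. By convex duality and (9), the distance from $\dot\ell_g$ to $\{Sw:\|w\|_\infty\le W\}$ equals
$$\sup_{\|\psi\|_p\le1}\Big(\langle\psi,\dot\ell_g\rangle_p-W\|\mathcal B\psi\circ\Phi_f\|_{L^1(X)}\Big).\tag{10}$$
Only functions $\psi$ with $\|\mathcal B\psi\circ\Phi_f\|_{L^1(X)}\le C/W$ can give a positive value. The functions $\mathcal B\psi\circ\Phi_f$ are uniformly Lipschitz, so those $\psi$ satisfy $\sup_X|\mathcal B\psi\circ\Phi_f|\le CW^{-1/(n+1)}$. Furthermore,
$$\langle\psi,\dot\ell_g\rangle_p=\int_X\nabla\mathcal B\psi(\Phi_f(x))\cdot\partial_g\Phi_f(x)\,\nu(x)\,dx .$$
Proposition 6 and Cauchy's estimate bound (10) by $\exp(-(\log M)^{2a})$ for some $a\in(0,1/2)$ and all large $M$.

After centering, there is $w^M$ with $\|w^M\|_\infty\le CW$ and $\|\dot\ell_g-Sw^M\|_p\le2\exp(-(\log M)^{2a})$. Put $\nu^M=\nu-\Delta_Mw^M$. Then $\nu^M\to\nu$, and (7) gives $\sqrt M\chi\to0$. The theorem follows from (8). ∎

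## 6. Occupation Kernel Regression with a Random Sampling Time

An occupation kernel represents integration along a trajectory. A sample at a random time gives an unbiased estimate of such an integral, and this suffices to escape Theorem 2. The construction below combines that observation with the weak formulation, polynomial noise correction, and instrumental variables cited in the introduction.

Fix $0<\delta\le T$. Draw and record times $\tau_i$, independently of one another and of the other variables, from the density
$$\varpi(t)=\frac2\delta\sin^2\frac{\pi(T-t)}\delta,\qquad T-\delta\le t\le T .$$
Each trajectory is observed twice, with independent $\mathcal N(0,\sigma^2I_n)$ errors:
$$Y_i^0=x_i+\varepsilon_i^0,\qquad Y_i^1=\phi_{\tau_i}(x_i)+\varepsilon_i^1 .$$

Write $f=\Theta b$, where $b$ is the column of monomials of degree at most $d$. The Hermite polynomials $b^\diamond=e^{-\sigma^2\nabla^2/2}b$ satisfy $\mathbb E\,b^\diamond(x+\varepsilon_i^1)=b(x)$. Let $k_{t,y}\in\mathcal H$ be the kernel functions of a Gaussian kernel on $\mathbb R\times\mathbb R^n$. Define columns with entries in $\mathcal H$ by
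$$\hat B=\frac1M\sum_ib^\diamond(Y_i^1)\,k_{\tau_i,Y_i^0},\qquad
\hat D=-\frac1M\sum_iY_i^1\,\frac{\partial_t\big(\varpi(t)k_{t,Y_i^0}\big)}{\varpi(t)}\Big|_{t=\tau_i}.$$
Let $\hat\Theta$ be the minimum-norm least squares solution of $\hat\Theta\hat B=\hat D$, and put $\hat f=\hat\Theta b$. Finally, let $\Pi_M$ be the orthogonal projection of $F^2_{\mu_1}$ onto the polynomials of degree at most $(\log M)^2$.

**Theorem 4.** *For every $f\in\mathcal V$ with $X\subset\Omega_T$, every $\nu\in\mathcal P$, and every $\delta\in(0,T]$, the finite-rank operators $A_{\hat f}\Pi_M$ satisfy*
$$\|A_{\hat f}\Pi_M-A_f\|=O_P(M^{-1/2}).$$

*Proof.* Since $\int\varpi'^2/\varpi=4\pi^2/\delta^2$, all the summands have finite second moments. Hence $\hat B$ and $\hat D$ are within $O_P(M^{-1/2})$ of their means. Integration by parts in $t$, where $\varpi$ vanishes at the endpoints, gives
$$\mathbb E\hat D=\mathbb E\int\varpi(t)f(\phi_t(x_i))\,k_{t,Y_i^0}\,dt=\Theta\,\mathbb E\hat B .$$

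For a vector $a$, the function $a^\top\mathbb E\hat B$ is a Gaussian convolution of the signed density $\varpi(t)\,a^\top b(\phi_t(x))\,\nu(x)$. If it vanishes, then the polynomial $a^\top b$ vanishes on an open set, so $a=0$. The entries of $\mathbb E\hat B$ are thus linearly independent. The least squares solution is smooth near $(\mathbb E\hat B,\mathbb E\hat D)$, which gives $\hat\Theta-\Theta=O_P(M^{-1/2})$.

The map $f\mapsto A_f$ is linear on a finite-dimensional space, so $\|A_{\hat f}-A_f\|=O_P(M^{-1/2})$. For $\mu_2<\mu<\mu_1$, the operator $A_f$ is bounded from $F^2_\mu$ to $F^2_{\mu_2}$. Therefore
$$\|A_f(I-\Pi_M)\|\le C(\mu/\mu_1)^{(\log M)^2/2}=o(M^{-1/2}).\qquad∎$$

## 7. Examples

The hypotheses of Theorem 2 can be checked for specific models. Consider the competition system
$$\dot x_1=x_1(r_1-x_1-ax_2),\qquad\dot x_2=x_2(r_2-ax_1-x_2),\qquad a=\sqrt2-1 .$$
Its balances are $(1,0)$, $(0,1)$, and $(1,1)/\sqrt2$, with exponents $2-\sqrt2$, $2-\sqrt2$, and $1-\sqrt2$. These are quadratic irrationals, so the field is Diophantine for all $(r_1,r_2)$. If $X$ lies in the open positive quadrant, Proposition 2(b) makes every window admissible. Thus, even with the nonlinearity known, any estimator of $r_1$ based on fixed sampling times misses the parametric rate for almost every $(r_1,r_2)$ and a generic initial density.

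Some genericity is necessary. For $\dot x=Ax$, the relation $y_1=e^{t_1A}y_0$ holds on $\Phi_f(X)$, and total least squares DMD exploits it. The undamped Duffing oscillator used by Abudia et al. (2024) also satisfies a polynomial relation, namely conservation of energy. Its cubic part has nontrivial zeros, so it is not regular. Almost every cubic perturbation of it satisfies Theorem 1 for sufficiently short windows.

## 8. Conclusion

For almost every polynomial system of degree and dimension at least two, finitely many snapshots in a short window satisfy no entire relation. With Gaussian noise and an unknown initial density, this excludes unbiased estimating equations and, generically, the parametric rate. A random sampling time restores that rate with two snapshots per trajectory.

The exact rate for fixed sampling times is not determined here, and the quantitative lower bound is proved only for bistable systems. Also left open are windows that are not admissible, and systems with a degenerate leading part, such as the Lorenz system.
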